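# One-Layer Transformers Learn In-Context K-Nearest Neighbor Prediction by Joint Training When Values Learn Slowly

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Cao (2026) proved that gradient descent teaches a one-layer transformer to perform $K$-nearest-neighbor ($K$-NN) prediction with Chain-of-Thought (CoT). Their theorem fixes the value matrix at the correct answer, needs context length $N=\Omega(\sqrt d)$ in dimension $d$, and gives no rate. We train the value and attention matrices together, starting both at zero. If the value step size is smaller than the attention step size by a polynomial factor, gradient descent recovers the entire construction for all $d\ge2$ and $N\ge5$, and reaches any target loss in polynomially many steps. We determine the exact order of the loss, of the parameters, and of the error after $K$ reasoning steps. We also prove that some polynomial separation of the step sizes is necessary. With equal step sizes, large $N$ and $d/\log d\ge N$, the loss starts at $1$ and never falls below $1-O(1/\sqrt{\log N})$.

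## 1 Introduction

A transformer that generates intermediate tokens can apply the same layer many times. In-context $K$-NN prediction is a simple task on which this helps. Li et al. (2024) showed that one attention layer can be trained to retrieve the nearest neighbor of a query. Wu and Cao (2026) showed that one pass through such a layer cannot compute the $K$-NN vote for odd $3\le K\le N-2$, whereas $K$ passes can. Each pass selects one neighbor and masks it from later passes. Their main training theorem says that supervising the first pass suffices to learn the attention matrix of this construction.

That theorem supplies the value matrix to the learner. This matrix adds up the labels and records which neighbors have been used, so a substantial part of the algorithm is built in. Wu and Cao list this as a limitation. Their experiments suggest that it is only a technical convenience. We show that the value matrix can indeed be learned, but that simply unfreezing it makes the theorem false.

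**Contributions.**

- We prove that joint gradient descent from zero recovers both matrices when the value step size is polynomially smaller (Theorem 4.2). No relation between $N$ and $d$ is needed, and the attention step size may be $1$ rather than $O(N^{-2})$.
- We give a polynomial iteration bound and sharp asymptotic rates. The rates also hold in the frozen-value setting of Wu and Cao.
- We prove that joint training with equal step sizes fails in high dimension, including at parameters that satisfy all the hypotheses of their theorem (Theorem 4.3).
- We find the exact exponent of the $K$-step error (Theorem 4.4). It decreases linearly in $K$, which quantifies the cost of supervising only the first step.

**Notation.** Let $[N]=\{1,\dots,N\}$ and $a^+=\max(a,0)$. We write $f_t=\Theta(g_t)$ if $f_t/g_t$ eventually lies between two positive constants. In statements about $t\to\infty$, constants may depend on $N$, $d$ and the step sizes. Define
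$$
\omega(x)=\begin{cases}1,&d\ge3,\\ \log(e+x),&d=2,\end{cases}\qquad \psi_t=\omega(t)^{2/3}\,t^{-1/3}.
$$

## 2 Related Work

**Nearest neighbors in context.** The closest results are those of Li et al. (2024) and Wu and Cao (2026), who both freeze the value matrix. We take the model, the objective and the select-and-mask construction from Wu and Cao. We also reuse their symmetry reduction, their factorization of the attention weights, and their idea of studying the drift of the ratio of the two attention coefficients. We make the drift estimates quantitative and extend them to changing values.

**Joint training of attention and values.** Wang et al. (2024) analyze joint training for sparse token selection. Varre et al. (2026) show, in a value-softmax model, that squared loss may sharpen attention only partially. Vashisht and Ramaswamy (2026) show that faster query-key learning produces sharper attention, which is the closest qualitative precedent for our step-size condition. Han and Ghoshdastidar (2026) study how the order of layer updates affects language recognition. Separating time scales is an established proof technique; see Marion and Berthier (2023).

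**Random energy model.** In high dimension, the attention weights resemble the Gibbs weights of Derrida's (1981) model. Our obstruction lies at half its critical inverse temperature, where the fluctuations of the partition function are known to change character (Bovier et al., 2002). We prove the estimates we need directly.

## 3 Preliminaries

### 3.1 K-Nearest Neighbor Problem

An instance consists of features $\mathbf x_1,\dots,\mathbf x_N\in\mathbb S^{d-1}$, labels $y_1,\dots,y_N\in\{\pm1\}$ and a query $\mathbf x_q\in\mathbb S^{d-1}$. Let $\pi(j)$ index the $j$-th closest feature to the query. The $K$-NN prediction is the sign of the *vote* $\sum_{j\le K}y_{\pi(j)}$.

### 3.2 Transformer Architecture

**Embedding.** The positional vectors $\mathbf p_1,\dots,\mathbf p_{N+1}$ are the columns of a uniformly random signed permutation matrix, independent of the instance. The input is
$$
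\mathbf Z^{(0)}=\begin{bmatrix}\mathbf x_1&\cdots&\mathbf x_N&\mathbf x_q\\ y_1&\cdots&y_N&0\\ \mathbf p_1&\cdots&\mathbf p_N&\mathbf p_{N+1}\end{bmatrix}.
$$

**Attention layer.** With softmax applied to each column,
$$
\mathrm{TF}(\mathbf Z)=\mathbf Z+\mathbf V\mathbf Z\,\mathrm{softmax}(\mathbf Z^\top\mathbf W\mathbf Z).
$$

**Prediction with CoT.** Step $j$ appends the last column of $\mathrm{TF}(\mathbf Z^{(j-1)})$ to $\mathbf Z^{(j-1)}$, producing $\mathbf Z^{(j)}$. Let $Y_K$ be the label coordinate of the $K$-th appended token. Wu and Cao show that $Y_K$ tends to the vote when
$$
\mathbf V=\mathbf V^*:=\mathrm{diag}(\mathbf 0_{d\times d},1,\mathbf I_{N+1}),\qquad \mathbf W=\mathrm{diag}(\alpha\mathbf I_d,0,\beta\mathbf I_{N+1}),
$$
with $\alpha\to\infty$ and $\beta/\alpha\to-2$.

## 4 Training Dynamics and Generalization of Transformers

**Training.** The objective is the first-step population loss
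$$
\mathcal L(\mathbf V,\mathbf W)=\tfrac12\,\mathbb E\left\|\mathrm{TF}(\mathbf Z^{(0)})_{:,-1}-[\mathbf x_q^\top,\ y_{\pi(1)},\ \mathbf p_{N+1}^\top+\mathbf p_{\pi(1)}^\top]^\top\right\|^2 .
$$
Starting from $\mathbf V_0=\mathbf W_0=\mathbf 0$, we update all entries of both matrices simultaneously:
$$
\mathbf V_{t+1}=\mathbf V_t-\eta_V\nabla_{\mathbf V}\mathcal L,\qquad \mathbf W_{t+1}=\mathbf W_t-\eta_W\nabla_{\mathbf W}\mathcal L .
$$
Write $\mathcal L_t=\mathcal L(\mathbf V_t,\mathbf W_t)$, so that $\mathcal L_0=1$. The following assumption is implied by that of Wu and Cao.

**Assumption 4.1 (Training distribution).** The features and the query are independent and uniform on $\mathbb S^{d-1}$. Conditionally on them, the label vector has the same law as its negative, and $y_iy_j$ has mean zero for $i\ne j$.

**Theorem 4.2.** There is an absolute constant $C$ with the following property. Suppose Assumption 4.1 holds, $d\ge2$, $N\ge5$, and
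$$
0<\eta_W\le1,\qquad 0<\eta_V\le(Nd)^{-C}\eta_W .
$$

1. For every $t$, $\mathbf W_t=\mathrm{diag}(\alpha_t\mathbf I_d,0,\beta_t\mathbf I_{N+1})$. Moreover, $\mathbf V_t\to\mathbf V^*$, $\alpha_t\to\infty$ and $\beta_t/\alpha_t\to-2$.
2. For every $\delta\in(0,1)$, we have $\mathcal L_t\le\delta$ whenever $t\ge(Nd/\delta)^C/\eta_V$.
3. As $t\to\infty$, we have $\|\mathbf V_t-\mathbf V^*\|=O(\psi_t)$ and
$$
\mathcal L_t=\Theta(\psi_t),\qquad \alpha_t=\Theta\big((t\,\omega(t))^{1/3}\big),\qquad 2+\frac{\beta_t}{\alpha_t}=\Theta\Big(\psi_t^{\frac{2}{N(d-1)-2}}\Big).
$$

The proof is in Appendix B. The next theorem shows that an inverse-polynomial condition on $\eta_V/\eta_W$ cannot be avoided.

**Theorem 4.3.** There are absolute constants $N_0,\eta_0,C>0$ with the following property. Suppose Assumption 4.1 holds, $N\ge N_0$, $d/\log d\ge N$, $0<\eta_V,\eta_W\le\eta_0$, and
$$
\eta_V\ge\Big(\frac{N\log d}{d}\Big)^{3/2}\eta_W .
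$$
Then, for every $t\ge0$,
$$
\alpha_t\le\sqrt{d\log N},\qquad \mathcal L_t\ge1-\frac{C}{\sqrt{\log N}} .
$$

The proof is in Appendix C. Equal step sizes satisfy the ratio condition. The explicit hypotheses of Wu and Cao (their Appendix D.3) are $N\ge100\sqrt d$ and $\eta\le1/(840(N+1)^2)$. Take $N$ large, $d=\lceil N^{3/2}\rceil$ and any such $\eta$. With $\mathbf V$ frozen at $\mathbf V^*$, the loss tends to zero. When $\mathbf V$ is trained from zero with the same step size, the loss stays near $1$ forever.

**Testing.** Let $Y_{K,t}$ be the output of $K$ CoT steps with parameters $(\mathbf V_t,\mathbf W_t)$.

**Theorem 4.4.** Assume the conditions of Theorem 4.2, and let $K\le N$.

1. On every instance whose distances to the query are distinct and less than $2$, we have $Y_{K,t}\to\sum_{j\le K}y_{\pi(j)}$.
2. Let the test features and query be independent and uniform, with arbitrary $\pm1$ labels. If $(K-1)(d-1)>2$, then
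$$
\mathbb E\Big(Y_{K,t}-\sum_{j\le K}y_{\pi(j)}\Big)^2=\Theta(\psi_t^{\chi_K}),\qquad \chi_K=\frac{(N-K+1)(d-1)}{N(d-1)-2}<1 .
$$

The proof is in Appendix D. The $K$-step error thus has order $\mathcal L_t^{\chi_K}$, polynomially larger than the training loss. Theorem 4.2(3) and Theorem 4.4 also hold for the frozen-value iteration of Wu and Cao under their hypotheses; see Appendix B.5.

## 5 Proof Sketch

Set $b=-\beta$ and $z_i=1-\mathbf x_{\pi(i)}^\top\mathbf x_q$, so that $0<z_1<\dots<z_N<2$ almost surely. The attention weights on the $i$-th neighbor and on the query are
$$
a_i=\frac{e^{-\alpha z_i}}{e^{-b}+\sum_je^{-\alpha z_j}},\qquad a_0=\frac{e^{-b}}{e^{-b}+\sum_je^{-\alpha z_j}} .
$$
For $\alpha>0$, the query competes like an extra point with $z=\lambda:=b/\alpha$. Define
$$
P=\mathbb Ea_1,\qquad S=\mathbb E\sum_{i=1}^Na_i^2,\qquad S_0=\mathbb Ea_0^2 .
$$
Throughout, a prime denotes the next iterate.

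**Lemma 5.1.** Every iterate has the form $\mathbf V=\mathrm{diag}(\mathbf 0,u,v\mathbf I_{N+1})$, $\mathbf W=\mathrm{diag}(\alpha\mathbf I_d,0,-b\mathbf I_{N+1})$. At such a point,
$$
\mathcal L=1-(u+v)P+\tfrac12(u^2+v^2)S+\tfrac12v^2S_0,
$$
and the updates are
$$
\begin{aligned}
u'&=u+\eta_V(P-uS),& v'&=v+\tfrac{\eta_V}{N+1}\big(P-v(S+S_0)\big),\\
\alpha'&=\alpha-\tfrac{\eta_W}{d}\partial_\alpha\mathcal L,& b'&=b-\tfrac{\eta_W}{N+1}\partial_b\mathcal L .
\end{aligned}
$$

The coefficient $u$ moves toward $P/S$, which exceeds $1$ when $\alpha\ge0$. Values can therefore compensate for diffuse attention by amplifying it. When they do, the pointwise gradient signs used in the frozen analysis no longer hold.

**Slow values.** While $u$ and $v$ are small, attention approximately performs gradient ascent on $P$. A Poincaré inequality and a barrier for $\alpha$ show that $P$ gets close to $1$ before the values grow appreciably. The trajectory then lies in an invariant region where $u$ and $v$ can exceed $1$ only slightly.

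In this region, sharpening attention contributes a gradient of order $\omega(\alpha)/\alpha^2$. Suppressing the query contributes one of order $(2-\lambda)^{m-1}/\alpha$, where $m=N(d-1)/2$. Their balance gives the rates. Since $\lambda$ approaches $2$ from below, step $K$ misses its neighbor when $z_K>\lambda$. This event determines $\chi_K$.

**Fast values.** For all value coefficients, $1-\mathcal L\le P^2/S$. In high dimension, this ratio has a peak of height only $\Theta(1/\sqrt{\log N})$ near $\alpha=\sqrt{(d\log N)/2}$. It then drops, for every $b$. Fast values force the loss to decrease as the trajectory crosses the peak. Continuing to larger $\alpha$ would then require the loss to increase.

## 6 Conclusions and Limitations

Both matrices of the $K$-NN construction can be learned from zero using first-step supervision. The relative step size decides between success and failure in high dimension. When training succeeds, the errors of longer reasoning chains decay with smaller exponents.

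The analysis uses population gradients, zero initialization and uniform features. We do not identify the optimal polynomial threshold for $\eta_V/\eta_W$. Theorem 4.3 concerns large $N$ and $d$, so it is consistent with the successful joint-training experiment of Wu and Cao at small sizes. The lower bound in Theorem 4.4 concerns the vote; its sign may converge faster.

## Appendix A. Proof of Lemma 5.1

Write $\mathbf Z=\mathbf Z^{(0)}$. Let $\mathbf q$ be its last column, $\mathbf a$ the attention vector of that column, and $\mathbf e$ the prediction minus the target. The sample gradients in $\mathbf V$ and $\mathbf W$ are
$$
\mathbf e(\mathbf Z\mathbf a)^\top\qquad\text{and}\qquad \mathbf Z(\mathrm{diag}(\mathbf a)-\mathbf a\mathbf a^\top)\mathbf Z^\top\mathbf V^\top\mathbf e\,\mathbf q^\top .
$$
At a point of the stated form, $\mathbf a$ does not depend on the labels. The loss and gradients are then polynomials of degree at most three in the labels. By Assumption 4.1, their expectations are the same as for independent uniform signs, so we may use such labels.

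The joint law of the input and target is now invariant under $\mathbf O=\mathrm{diag}(\mathbf O_1,\pm1,\mathbf O_2)$, for signed permutation matrices $\mathbf O_1,\mathbf O_2$. Thus $\mathcal L(\mathbf O\mathbf V\mathbf O^\top,\mathbf O\mathbf W\mathbf O^\top)=\mathcal L(\mathbf V,\mathbf W)$. Our point is fixed by these conjugations, so both gradients commute with every $\mathbf O$. They are therefore diagonal and constant on each of the three blocks.

The feature block of $\nabla_{\mathbf V}\mathcal L$ vanishes because that block of $\mathbf e$ does. The label entry of $\nabla_{\mathbf W}\mathcal L$ vanishes because $\mathbf q$ has label zero. Hence the form is preserved.

The label block contributes $\frac12(1-2uP+u^2S)$ to the loss, and the positional block contributes $\frac12(1-2vP+v^2(S+S_0))$. Dividing each scalar derivative by the size of its block gives the updates. ∎

We will use three elementary facts.

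- **(F1)** We have $P^2\le S$, $S_0\le1-P$ and $S+S_0\le1$. If $\alpha\ge0$, then $S\le P$.
- **(F2)** For $\eta_V\le1$, $u'$ is a convex combination of $u$ and $P/S$, with weight $\eta_VS$ on the latter. Likewise, $v'$ combines $v$ and $P/(S+S_0)$, with weight $\eta_V(S+S_0)/(N+1)$. In particular, $u_t,v_t>0$ for $t\ge1$.
- **(F3)** The logits are linear in $(\alpha,b)$ with coefficients in $[-2,0]$. So for $\Phi\in\{P,S,S_0\}$, all first and second derivatives of $\Phi$ are bounded in magnitude by an absolute constant times $\Phi$.

## Appendix B. Proof of Theorem 4.2

Put $n=Nd$. In Sections B.1–B.4, $f\lesssim g$ means $f\le n^Cg$ for an absolute constant $C$, and $\asymp$ means both inequalities. Let $k=(d-1)/2$, $m=Nk$ and $\Delta_i=z_i-z_1$.

### B.1 Distribution of the distances

An unsorted variable $1-\mathbf x_i^\top\mathbf x_q$ has density $f(z)=c_d(z(2-z))^{k-1}$ on $(0,2)$, with $c_d\le\sqrt d$. These $N$ variables are independent. Let $F$ be their distribution function. The tail and density of $z_1$ are
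$$
p=(1-F)^N,\qquad h=Nf(1-F)^{N-1}.
$$
Define $\lambda_\rho$ by $p(\lambda_\rho)=\rho$.

**Lemma B.1.**

1. We have $h\ge p(1-p)$, and $h\lesssim\sqrt p$ wherever $p\le1/2$. Under either $f$ or $h$, an interval of length $x$ has mass $\lesssim\sqrt x$.
2. We have $\mathbb P(\min_i(z_{i+1}-z_i)\le x)\lesssim x\,\omega(1/x)$.
3. For $\alpha\ge n^C$ with $C$ large enough, $\mathbb P(z_1\le\lambda_{1/2},\ 1\le\alpha\Delta_2\le2)\gtrsim\omega(\alpha)/\alpha$.

*Proof.* (1) We first check that
$$
F(1-F)\le f\le\frac{\sqrt d}{F(1-F)} .
$$
For $d\ge3$, $f$ is symmetric about $1$, nondecreasing on $(0,1]$ and at most $\sqrt d$. This gives both bounds. For $d=2$, use $f=1/(\pi\sin\pi F)$ and $\pi F(1-F)\le\sin\pi F\le1$.

Since $NF\ge1-p$, we obtain $h\ge NFp\ge p(1-p)$. If $p\le1/2$, then $F\ge1/(2N)$, so $h\le2N^2\sqrt d\,(1-F)^{N-2}\lesssim\sqrt p$. The interval bound follows from $f\le\sqrt{d/(z(2-z))}$ and $h\le Nf$.

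(2) Take a union bound over unsorted pairs. For $d\ge3$, use $f\le\sqrt d$. For $d=2$, the absolute difference of a pair has the law of $2|\sin U_1\sin U_2|$, with $U_1,U_2$ independent uniform angles. It is at most $x$ with probability $O(x\log(e+1/x))$.

(3) The joint density of $(z_1,z_2)$ at $z<\tilde z$ is $N(N-1)f(z)f(\tilde z)(1-F(\tilde z))^{N-2}$. Define $z_*$ by $F(z_*)=1/(2N)$. Then $1\lesssim z_*\le\lambda_{1/2}$. For $z\le z_*$ and $\tilde z-z\in[1/\alpha,2/\alpha]$, part (1) gives $F(\tilde z)\le1/N$. The last factor of the density is then at least $1/e$.

Restricting to $F(z)\ge1/(4N)$ gives $f(\tilde z)\ge1/(8N)$, and hence probability $\gtrsim1/\alpha$. For $d=2$, instead use $f(z)f(\tilde z)\gtrsim1/z$ on $1/\alpha\le z\le z_*$. This gives the additional logarithm. ∎

Let $\alpha\ge1$. Integrating part (2) gives
$$
\mathbb Ee^{-\alpha\Delta_2/2}\lesssim\frac{\omega(\alpha)}\alpha,\qquad \mathbb E\sum_i\Delta_ie^{-\alpha\Delta_i}\lesssim\frac{\omega(\alpha)}{\alpha^2}. \tag{B.1}
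$$
Set $H=\mathbb Ee^{-\alpha|z_1-\lambda|/2}$. Part (1) gives $H\lesssim\alpha^{-1/2}$. Pointwise,
$$
a_1(1-a_1)\le|a_1-\mathbf 1\{z_1<\lambda\}|\le e^{-\alpha|z_1-\lambda|}+Ne^{-\alpha\Delta_2}.
$$
Since $P-S\le\mathbb E[a_1(1-a_1)]$, it follows that
$$
|1-P-p(\lambda)|+(P-S)\lesssim H+\omega(\alpha)/\alpha\lesssim\alpha^{-1/2}. \tag{B.2}
$$

### B.2 An invariant region

Define $\tau=\eta_W(u+v)$, $r^2=\|\mathbf W\|_F^2=d\alpha^2+(N+1)b^2$, and
$$
\theta=\frac{u^2+v^2}{u+v},\qquad \mathcal A=-\frac{\partial_\alpha\mathcal L+\lambda\,\partial_b\mathcal L}{u+v},\qquad \mathcal B=-\frac{\partial_b\mathcal L}{u+v}.
$$
Lemma 5.1 gives the exact identities
$$
\begin{gathered}
\alpha'-\alpha=\frac{\tau(\mathcal A-\lambda\mathcal B)}d,\qquad b'-b=\frac{\tau\mathcal B}{N+1},\\
\lambda'-\lambda=\frac\tau{\alpha'}\Big[\Big(\frac1{N+1}+\frac{\lambda^2}d\Big)\mathcal B-\frac\lambda d\mathcal A\Big],\\
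r'^2-r^2=2\tau\alpha\mathcal A+d(\alpha'-\alpha)^2+(N+1)(b'-b)^2 .
\end{gathered} \tag{B.3}
$$
Let $H_1=\mathbb P(\lambda-1/\alpha\le z_1\le\lambda)$ and
$$
\mathcal M_\rho=\{\alpha\ge\rho^{-6},\ \ r\ge\rho^{-7},\ \ \lambda\ge\lambda_\rho,\ \ 0<u,v\le1+\rho^2\}.
$$

**Lemma B.2.** Let $\rho\le\rho_0:=n^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. The following hold on $\mathcal M_\rho$, with constants independent of $\rho$ and $C_0$.

1. $\mathcal A\asymp\omega(\alpha)/\alpha^2$, $\ |\mathcal B|\lesssim H\lesssim\sqrt\rho/\alpha$, and $\mathcal B\ge n^{-C}H_1-n^C(\theta-1)^+H$.
2. $r'^2-r^2\asymp\tau\omega(\alpha)/\alpha$ and $|\lambda'-\lambda|\lesssim(1+\lambda)/\alpha^2$.
3. If $\lambda\le\lambda_{\rho/2}$, then $\lambda'-\lambda\gtrsim\tau\rho/\alpha^2$. If $\lambda\ge3$, then $\alpha'>\alpha$ and $\lambda'<\lambda$.
4. $S\ge1/4$, and the next iterate belongs to $\mathcal M_\rho$.

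*Proof.* Taking $C_0$ large lets any fixed positive power of $\rho$ absorb the polynomial factors below.

**Step 1: gradient formulas.** Put $s=1-a_0$, $w_i=a_i/s$, $Q=\sum_iw_i^2$ and $\mu=\sum_iw_iz_i$, with sums over $[N]$. Then
$$
\partial_bs=sa_0,\qquad \partial_\alpha s=-\mu sa_0,\qquad \partial_\alpha w_i=w_i(\mu-z_i).
$$
Differentiation gives $\mathcal B=\mathbb EB$ and $\mathcal A=\mathbb E[J+(\lambda-\mu)B]$, where
$$
\begin{aligned}
B&=sa_0\Big[w_1-\theta sQ+\frac{v^2}{u+v}a_0\Big],\\
J&=s\Big[(w_1-\theta sQ)(\mu-z_1)+\theta s\sum_iw_i^2\Delta_i\Big].
\end{aligned}
$$
Note that $Q\le w_1$ and $\theta\le\max(u,v)\le1+\rho^2$. Also,
$$
0\le\mu-z_1\le\sum_i\Delta_ie^{-\alpha\Delta_i}\le N/\alpha .
$$

**Step 2: the query term.** From $a_0/s=w_1e^{\alpha(z_1-\lambda)}$ we obtain $sa_0\le Ne^{-\alpha|z_1-\lambda|}$. Consequently,
$$
|\mathcal B|\lesssim H,\qquad \mathbb E|(\lambda-\mu)B|\lesssim H/\alpha .
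$$
Moreover, $B\ge a_0a_1(a_0-(\theta-1)^+)$. When $|z_1-\lambda|\le1/\alpha$, both $a_0$ and $a_1$ are at least $1/(e(N+1))$. This proves the lower bound on $\mathcal B$.

By Lemma B.1(1), $h\lesssim\sqrt\rho$ to the right of $\lambda_{2\rho}$. Hence
$$
\lambda_\rho-\lambda_{2\rho}\gtrsim\sqrt\rho,\qquad \lambda_{\rho/2}-\lambda_\rho\gtrsim\sqrt\rho. \tag{B.4}
$$
Splitting the integral defining $H$ at $\lambda_{2\rho}$ gives $H\lesssim\sqrt\rho/\alpha+e^{-\sqrt\alpha}\lesssim\sqrt\rho/\alpha$.

**Step 3: the sharpening term.** We have $w_1-\theta sQ\ge w_1(1-\theta s)$ and $w_1(\mu-z_1)\ge\sum_iw_i^2\Delta_i$. Considering $\theta s\le1$ and $\theta s>1$ separately yields
$$
a_2^2\Delta_2-\rho^2(\mu-z_1)\le J\le3(\mu-z_1).
$$
On the event in Lemma B.1(3), $a_1$ is the largest weight, so $a_2\ge e^{-2}/(N+1)$. Thus $\mathbb E[a_2^2\Delta_2]\gtrsim\omega(\alpha)/\alpha^2$. By (B.1), $\mathbb EJ\asymp\omega(\alpha)/\alpha^2$. The other term in $\mathcal A$ has magnitude $\lesssim\sqrt\rho/\alpha^2$. This proves (1).

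**Step 4: drift.** For $\lambda\ge3$,
$$
\lambda|\mathcal B|\lesssim\lambda e^{-\alpha(\lambda-2)/2}\le3e^{-\alpha/2},
$$
which is negligible compared with $\mathcal A$. For every $\lambda$ in the region, therefore, $|\alpha'-\alpha|+|b'-b|\lesssim\tau/\alpha$. Now (B.3) gives (2) and the second assertion of (3).

If $\lambda\le\lambda_{\rho/2}$, then $[\lambda-1/\alpha,\lambda]\subset[\lambda_{2\rho},\lambda_{\rho/2}]$ by (B.4). On this interval $h\ge\rho/4$. Hence $\mathcal B\gtrsim\rho/\alpha$, whereas $\lambda\mathcal A\lesssim\rho^3/\alpha$. This proves the first assertion of (3).

**Step 5: invariance.** The radius $r$ increases. We have $\lambda'\ge\lambda_\rho$, by (3) if $\lambda\le\lambda_{\rho/2}$, and by (2) and (B.4) otherwise. If $\lambda\ge3$, then $\alpha$ increases. If $\lambda\le3$, then $\lambda'\le4$ and
$$
\alpha'\ge r'/\sqrt{d+16(N+1)}\ge\rho^{-6}.
$$
Finally, (B.2) gives $P\ge1/2$, hence $S\ge1/4$, and $P/S-1\lesssim\rho^3$. By (F2), $u',v'\le1+\rho^2$. ∎

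### B.3 Reaching the invariant region

**Lemma B.3.** Under the hypotheses of Theorem 4.2, the iterate at some time $t_0\le1/\eta_V$ lies in $\mathcal M_{\rho_0}$ and satisfies $r_{t_0}\lesssim1$.

*Proof.* **Step 1: it suffices to make $P$ large.** Let $\xi=\rho_0^8$. Suppose $\alpha\le\rho_0^{-7}$. On the event $\Delta_2\le2\rho_0^7$ we have $a_2\ge e^{-2}a_1$. Lemma B.1(3) gives $1-P\gtrsim\rho_0^7$, so $1-P>\xi$ if $C_0$ is large enough.

Thus $P\ge1-\xi$ implies $r\ge\alpha>\rho_0^{-7}$. It also implies $p(\lambda)\le2\xi\le\rho_0$, because $a_1\le1/2$ when $z_1>\lambda$. We now fix $C_0$ and allow later constants to depend on it.

**Step 2: barriers for $\alpha$.** Let
$$
\mathcal U=\{(\alpha,b):1/(N+1)\le P\le1-\xi\}.
$$
For $\alpha\le-1$, we have $P\le\mathbb Ee^{-|\alpha|\Delta_2}\lesssim|\alpha|^{-1/2}$. Hence $\alpha\ge-n^C$ on $\mathcal U$.

Next take a point of $\mathcal U$ with $\alpha$ larger than a sufficiently high power of $n$. By (B.2),
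$$
\xi/2\le p(\lambda)\le1-1/(2N+2).
$$
Lemma B.1(1) then gives $\lambda\gtrsim1$, and $h\gtrsim1$ on $[\lambda,\lambda+1/\alpha]$. For $z_1$ in that interval, $a_0a_1z_1\gtrsim1$. By (B.1),
$$
\partial_\alpha P=\mathbb E\Big[a_1\sum_{i\ge1}a_i\Delta_i\Big]-\mathbb E[a_0a_1z_1]\le\frac{n^C\omega(\alpha)}{\alpha^2}-\frac{n^{-C}}\alpha .
$$
So we can fix $A$, an absolute power of $n$, such that $-\partial_\alpha P\gtrsim1$ on $\mathcal U\cap\{A-1\le\alpha\le A\}$.

**Step 3: a gradient lower bound.** We use the Poincaré inequality on a product of unit spheres (Bakry et al., 2014). It states that every Lipschitz $\Phi:(\mathbb S^{d-1})^N\to\mathbb R$ satisfies
$$
\mathrm{Var}\,\Phi\le\frac1{d-1}\,\mathbb E\sum_i\|\nabla_{\mathbf x_i}\Phi\|^2 .
$$
Fix $\mathbf x_q$, which does not affect the law of the $z_i$. The function $a_1$ is Lipschitz, including across ties. Away from ties,
$$
\sum_i(\partial_{z_i}a_1)^2\le2\alpha^2a_1^2(1-a_1)^2\le\alpha^2a_1(1-a_1).
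$$
Therefore
$$
P(1-P)=\mathbb E[a_1(1-a_1)]+\mathrm{Var}\,a_1\le(1+\alpha^2)\,\mathbb E[a_1(1-a_1)].
$$
It follows that $\mathbb E[a_1(1-a_1)]\gtrsim1$ on $\mathcal U\cap\{\alpha\le A\}$. For every $x>0$,
$$
\begin{aligned}
(\partial_\alpha+2\partial_b)P&=\mathbb E\Big[a_1\Big(\sum_{i\ge1}a_i\Delta_i+a_0(2-z_1)\Big)\Big]\\
&\ge\mathbb E[a_1(1-a_1)\Delta_2]\ge x\big(\mathbb E[a_1(1-a_1)]-\mathbb P(\Delta_2\le x)\big).
\end{aligned}
$$
Choose $x$ to be a sufficiently small inverse power of $n$ and apply Lemma B.1(2). This gives $\|\nabla P\|\gtrsim1$ on the same set. Let $g=n^{-C}$ be a common lower bound for this step and Step 2.

**Step 4: ascent while the values are small.** Let $\nu=c\,g^2/n$ for a small absolute $c>0$, and let $T=\lfloor\nu/\eta_V\rfloor$. The hypothesis on $\eta_V$ ensures $T\ge2$. For $t\le T$ we have $u_t,v_t\le\eta_Vt\le\nu$. By (F3), the increment of $(\alpha,b)$ is
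$$
\tau\,\mathrm{diag}\big(1/d,\,1/(N+1)\big)\big(\nabla P+O(\nu)\big),\qquad \tau\le2\nu,
$$
with an absolute constant in $O(\nu)$. At a point of $\mathcal U\cap\{\alpha\le A\}$, Step 2 gives $\alpha'\le A$. Step 3 and Taylor's theorem give
$$
P'-P\ge\tau g^2/(2n).
$$
Initially $\alpha=0$ and $P=1/(N+1)$. By induction, these inequalities hold for $t<\min(T,t_0)$, where $t_0$ is the first time that $P>1-\xi$. Hence
$$
\sum_{t<\min(T,t_0)}\tau_t\le2n/g^2 .
$$
During this period, $u'-u\ge\eta_V(1/(N+1)-\nu)\ge\eta_V/(2N+2)$. If $t_0>T$, the last sum would be $\gtrsim\eta_W\eta_VT^2\gtrsim\eta_W/\eta_V$. This is impossible when the constant in Theorem 4.2 is large enough.

Thus $t_0\le T$, and Step 1 places this iterate in $\mathcal M_{\rho_0}$. Finally, $r_{t_0}\lesssim\sum_{t<t_0}\tau_t\lesssim1$. ∎

### B.4 A polynomial iteration bound

After $t_0$, the trajectory stays in $\mathcal M_{\rho_0}$, and $\lambda$ never exceeds the larger of $4$ and its value at $t_0$. Hence $r\asymp\alpha$. Since $S\ge1/4$ and $P/S\ge1$, (F2) gives $u\ge1/2$ for $t\ge5/\eta_V$. From then on, $\tau\asymp\eta_W$.

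Lemma B.2(2) gives $r'-r\asymp\tau\omega(r)/r^2$. The increments of $r^3/\omega(r)$ are therefore $\asymp\tau$, and
$$
r_t^3/\omega(r_t)\asymp\eta_Wt\qquad(t\ge12/\eta_V). \tag{B.5}
$$
By (F1), we also have, with absolute constants,
$$
\Big|\frac PS-1\Big|+\Big|\frac P{S+S_0}-1\Big|=O(1-P),\qquad \mathcal L=O(1-P+|u-1|+|v-1|). \tag{B.6}
$$

Take $\rho=\delta n^{-C_1}$ for a sufficiently large absolute $C_1$. Call a time *short* if it is at most $(n/\rho)^C/\eta_V$ for an absolute $C$. By (B.5), $\alpha\ge\rho^{-7}$ from a short time on. Then $P/S\le1+\rho^2/2$ by (B.2). By (F2), we also have $u,v\le1+\rho^2$ from some short time $t_1$ on.

If $t\ge t_1$ and $\lambda<\lambda_\rho$, the iterate lies in $\mathcal M_{p(\lambda)}$. Lemma B.2(3), applied with parameter $p(\lambda)\in(\rho,\rho_0]$, gives
$$
\lambda'-\lambda\gtrsim\tau\rho/\alpha^2\gtrsim\rho\,(\sqrt{r'}-\sqrt r).
$$
By (B.5), $r$ has quadrupled by time $n^Ct_1$, so $\sqrt r$ has increased by at least $\rho^{-7/2}$. If $\lambda$ had stayed below $\lambda_\rho$, it would have increased by more than $2$, which is impossible. The trajectory thus enters $\mathcal M_\rho$ at a short time and stays there.

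In that region, $1-P\lesssim\rho$ by (B.2). After a further short time, (F2) and (B.6) give $|u-1|+|v-1|\lesssim\rho$ and $\mathcal L\lesssim\rho$ permanently. This proves part 2.

### B.5 Sharp rates

Constants may now depend on $N$, $d$ and the step sizes. By (B.5),
$$
\alpha=\Theta\big((t\,\omega(t))^{1/3}\big),\qquad \omega(\alpha)/\alpha=\Theta(\psi_t),\qquad \psi_t/\alpha^2=\Theta(1/t).
$$
Also $\lambda=\Theta(1)$. By (B.2), $P/S\to1$, so (F2) gives $(\theta-1)^+\to0$.

Put $\varepsilon=2-\lambda$ and $e_t=\psi_t^{1/(m-1)}$. Since $m\ge5/2$, we have $1/\alpha=o(e_t)$. On $[\lambda_{1/2},2)$ the density satisfies $h(z)=\Theta((2-z)^{m-1})$. The range $z_1<\lambda_{1/2}$ contributes an exponentially small amount to $H$. Hence
$$
H=O\big(\alpha^{-1}(\varepsilon^++1/\alpha)^{m-1}\big),
$$
and $H_1$ has exactly this order when $\varepsilon\ge0$. By Lemma B.2(1), the same upper bound holds for $|\mathcal B|$. For large $t$ and $\varepsilon\ge0$, $\mathcal B$ is positive and has exactly this order.

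Identity (B.3) reads $\varepsilon'-\varepsilon=\Theta(1/t)-\Theta(1/\alpha)\,\mathcal B$. Therefore there are constants $0<c<C$ such that, for large $t$,
$$
\varepsilon\ge Ce_t\ \Rightarrow\ \varepsilon'-\varepsilon\le-c/t,\qquad\quad \varepsilon\le ce_t\ \Rightarrow\ \varepsilon'-\varepsilon\ge c/t .
$$
In addition, $|\varepsilon'-\varepsilon|=O(\alpha^{-2})=o(e_t)$ and $0\le e_t-e_{t+1}=o(1/t)$. So each of the inequalities $\varepsilon_t\le2Ce_t$ and $\varepsilon_t\ge ce_t/2$ persists once it holds at a sufficiently late time. Each must eventually hold, because $\varepsilon_t$ is bounded and $\sum_t1/t$ diverges. Thus $\varepsilon_t=\Theta(e_t)$, which is the claimed rate for the ratio.

Now $p(\lambda)=O(\varepsilon^m)=O(\psi_t)$ and $H=O(\psi_t/\alpha)$. By (B.2), $1-P=O(\psi_t)$. By (F2) and (B.6), $|u-1|$ and $|v-1|$ each satisfy a recursion $x_{t+1}\le(1-c)x_t+O(\psi_t)$ for some $c>0$. Since $\psi_{t+1}/\psi_t\to1$, both are $O(\psi_t)$. Hence $\mathcal L_t=O(\psi_t)$.

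Conversely, the label block of the loss is at least $\frac12u^2\,\mathbb Ea_2^2$. By Lemma B.1(3), this is at least a constant times $\psi_t$. This proves part 3, and part 1 follows. ∎

**The frozen case.** Take $u=v=1$ and $\eta_V=0$ under the hypotheses of Wu and Cao: their distributional assumption, $d\ge2$, $N\ge100\sqrt d$ and $0<\eta_W\le1/(840(N+1)^2)$. Their theorem gives $\alpha_t\to\infty$ and $b_t/\alpha_t\to2$, so the trajectory enters $\mathcal M_{\rho_0}$. Lemma B.2 then gives $r_t^3/\omega(r_t)=\Theta(t)$, and the argument of this subsection applies with $\theta=1$. Appendix D uses only the resulting rates.

## Appendix C. Proof of Theorem 4.3

In this appendix, $\lesssim$, $\asymp$ and $O(\cdot)$ hide only absolute constants, and $N$ is sufficiently large. Define
$$
G=1-\mathcal L,\quad R=P^2/S,\quad X=(u+v)P,\quad J_1=(u^2+v^2)S,\quad J_0=v^2S_0 .
$$
Then $G=X-(J_0+J_1)/2$. Maximizing over $u$ and $v$ gives $G\le R\le1$.

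### C.1 Descent

Since $u,v\ge0$, we have $X^2/(2R)\le J_1\le X^2/R$. At a point with $G\ge0$, it follows that
$$
J_0+J_1\le2X,\qquad G\le X\le4R\le4. \tag{C.1}
$$
By (F3), the quantities $P,S,S_0$ change by at most a constant factor on the unit ball around such a point in $(u,v,\alpha,b)$. Thus $|X|,J_0,J_1$ stay bounded on that ball. So do the gradient and Hessian of $G$, again by (F3).

For small enough $\eta_0$, Taylor's theorem and induction from $G_0=0$ give
$$
G'-G\ge\frac{\eta_V}2\Big[(\partial_uG)^2+\frac{(\partial_vG)^2}{N+1}\Big]+\frac{\eta_W}2\Big[\frac{(\partial_\alpha G)^2}d+\frac{(\partial_bG)^2}{N+1}\Big]. \tag{C.2}
$$
In particular, $G_t$ is nondecreasing. Put $\gamma=\alpha/\sqrt d$. By (F3) and (C.1),
$$
|\gamma'-\gamma|\lesssim\eta_WXd^{-3/2}. \tag{C.3}
$$

### C.2 The profile of $R$

Define $x>0$ by $Ne^{-x^2/2}=x$. Then $\sqrt{\log N}\le x\le\sqrt{2\log N}$.

List the variables $\xi_i=\sqrt d\,\mathbf x_i^\top\mathbf x_q$ in their original order, so that they are independent. In this appendix, let
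$$
w_i=e^{\gamma\xi_i},\quad w_0=e^{\alpha-b},\quad Z=\sum_{i\ge1}w_i,\quad \bar Z=\mathbb EZ,\quad D=w_0+\bar Z,\quad \sigma=\bar Z/D .
$$
With $w_*=\max_{i\ge1}w_i$ and $\gamma\ge0$, we have $a_1=w_*/(w_0+Z)$ and $s:=1-a_0=Z/(w_0+Z)$.

**Lemma C.1.** Uniformly over $b\in\mathbb R$ and $0\le\gamma\le0.55x$,
$$
P\asymp\frac{e^{\gamma x}}D,\qquad S\asymp\frac{Ne^{2\gamma^2}}{D^2}\asymp\frac{\sigma^2e^{\gamma^2}}N,\qquad R\asymp\frac1x\,e^{-2(\gamma-x/2)^2}.
$$
If also $\gamma\le x/2$ and $\sigma\le1/2$, then $\mathbb E[sa_1]\lesssim\sigma P$ and $\mathbb E[s\sum_{i\ge1}a_i^2]\lesssim\sigma S$.

*Proof.* The density of $\xi_i$ is $\asymp(1-\xi^2/d)^{(d-3)/2}$ on $|\xi|<\sqrt d$. It is $\lesssim e^{-\xi^2/2}$ everywhere. Since $d\ge N$, it is also $\gtrsim e^{-\xi^2/2}$ for $|\xi|\le2x+1$. Therefore $\mathbb Ee^{y\xi_i}\asymp e^{y^2/2}$ for $0\le y\le2x$, and $\bar Z\asymp Ne^{\gamma^2/2}$. Moreover,
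$$
\mathbb Ew_*\le e^{\gamma x}+CN\int_x^\infty e^{\gamma\xi-\xi^2/2}\,d\xi\lesssim e^{\gamma x}.
$$

**Upper bounds.** On $\{Z\ge\bar Z/2\}$, the denominator $w_0+Z$ is at least $D/2$. On the complement, $s\le\sigma$. By Chebyshev's inequality, the complement has probability $\lesssim Ne^{2\gamma^2}/\bar Z^2$. Hence
$$
S\lesssim\frac{Ne^{2\gamma^2}}{D^2},\qquad P\lesssim\frac{e^{\gamma x}+e^{3\gamma^2/2}}D\lesssim\frac{e^{\gamma x}}D .
$$

**Lower bounds.** By the choice of $x$, both $\mathbb P(\xi_i>x)$ and $\mathbb P(x\le\xi_i\le x+1/x)$ are $\asymp1/N$. So with probability $\gtrsim1$, one $\xi_i$ lies in $[x,x+1/x]$ and all the others are below $x$. On this event, $w_*\ge e^{\gamma x}$, and the conditional mean of $Z$ is at most $e^{\gamma x+1}+\bar Z\lesssim\bar Z$. Jensen's inequality gives $P\gtrsim e^{\gamma x}/D$.

Next, $S=N\,\mathbb E[w_1^2/(w_0+Z)^2]$. Restrict to $\xi_1\in[2\gamma,2\gamma+1]$. This range contributes $\gtrsim e^{2\gamma^2}$ to $\mathbb Ew_1^2$. On it, $w_1\le e^{2\gamma^2+\gamma}\lesssim\bar Z$, because $\frac32\gamma^2+\gamma\le x^2/2$. Jensen's inequality over the other variables gives the lower bound on $S$. The estimate for $R$ follows from $N=xe^{x^2/2}$.

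**The last assertion.** If $\sigma\le1/2$, then $w_0\ge D/2$. For $\gamma\le x/2$, independence gives
$$
\begin{aligned}
\mathbb E[Zw_*]&\le N\mathbb Ew_1^2+\bar Z\,\mathbb Ew_*\lesssim\bar Ze^{\gamma x},\\
\mathbb E\Big[Z\sum_{i\ge1}w_i^2\Big]&\le N\mathbb Ew_1^3+\bar ZN\mathbb Ew_1^2\lesssim\bar ZNe^{2\gamma^2}.
\end{aligned}
$$
Divide by $(D/2)^2$ and $(D/2)^3$, respectively. ∎

### C.3 A gradient bound near the peak

Let $I=[x/2-1/x,\ x/2]$. For $\gamma\in I$, Lemma C.1 gives
$$
R\asymp1/x,\qquad S\asymp\sigma^2(Nx)^{-1/2}. \tag{C.4}
$$

**Lemma C.2.** If $u,v\ge0$, $\gamma\in I$ and $0<G\le R/16$, then
$$
(\partial_uG)^2+(\partial_vG)^2+(\partial_bG)^2\gtrsim X^2\sqrt{x/N}.
$$

*Proof.* Let $\sigma_0$ be a small absolute constant, chosen in Case 2.

**Case 1: $\sigma\ge\sigma_0$.** By (C.1) and (C.4),
$$
(u+v)^2=\frac{X^2}{RS}\le\frac{16R}S\lesssim\sqrt{N/x}.
$$
It therefore suffices to find a derivative of magnitude at least $P/3=X/(3(u+v))$. If $|P-uS|\ge P/2$, use $\partial_uG$.

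Otherwise, $R/2\le uP\le3R/2$ and $uP-u^2S/2\ge3R/8$. The remaining part of $G$ then satisfies
$$
G_v:=vP-\tfrac12v^2(S+S_0)\le-R/4 .
$$
Hence $-v\,\partial_vG=vP-2G_v\ge vP+R/2\ge X/3$, as required.

**Case 2: $\sigma<\sigma_0$.** Jensen's inequality gives $\mathbb Es\le\sigma$, so $S_0\ge1/4$. By Lemma C.1 and (C.1),
$$
\begin{aligned}
\partial_bG&=(u+v)\,\mathbb E[a_0a_1]-(u^2+v^2)\,\mathbb E\Big[a_0\sum_{i\ge1}a_i^2\Big]+v^2\,\mathbb E[sa_0^2]\\
&=X-J_1+O(\sigma X).
\end{aligned}
$$
Choose $\sigma_0\le1/2$ so that the error is at most $X/4$. If $|X-J_1|\ge X/2$, then $|\partial_bG|\ge X/4$.

Otherwise, $X/2\le J_1\le X^2/R$ gives $X\ge R/2$. Therefore
$$
v^2\ge J_0=2X-J_1-2G\ge X/2-R/8\ge X/4\gtrsim1/x .
$$
Since $P\le\sqrt S\lesssim(Nx)^{-1/4}$, we have $P\le v/8$ for large $N$. Thus $-\partial_vG\ge v/4-P\ge v/8\gtrsim\sqrt X\gtrsim X$. ∎

### C.4 The trajectory cannot pass the barrier

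Put $\kappa=(N\log d/d)^{3/2}\le1$.

**Step 1: an initial gain.** Let $t_0=\lceil1/\max(\eta_V,\eta_W)\rceil$. The derivatives of $G$ are bounded along the trajectory, so $|\alpha|+|b|\lesssim1/N$ for $t\le t_0$. During this period, $P\asymp S\asymp1/N$ and $u\lesssim1/N$. Hence $\partial_uG\gtrsim1/N$, and (C.2) gives
$$
G_{t_0}\gtrsim\eta_Vt_0/N^2\ge\kappa/N^2\ge d^{-2}. \tag{C.5}
$$
The trajectory has not yet reached $I$.

**Step 2: consequences of a crossing.** By Lemma C.1, we can choose an absolute $A_*>0$ with the following property. Every value of $R$ with $\gamma\in[x/2+A_*,\,x/2+A_*+1]$ is at most $1/16$ of every value of $R$ with $\gamma\in I$, whatever the two values of $b$. For large $N$, both intervals lie in $[0,0.55x]$.

Suppose that $\gamma$ first reaches $x/2+A_*$ or above at time $T$. By (C.3), all its steps are smaller than $1/(2x)$. Since $G$ is nondecreasing,
$$
0<G_t\le G_T\le R_T\le R_t/16\qquad\text{whenever }t<T\text{ and }\gamma_t\in I .
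$$
At these times, Lemma C.2, (C.2), (C.3) and $X\ge G$ give
$$
G'-G\gtrsim\kappa\eta_WX^2x^{1/2}N^{-3/2}\gtrsim G\,(\log d)^{3/2}x^{1/2}\,|\gamma'-\gamma| .
$$
By (C.3), the factor multiplying $G$ is at most $1$ for large $d$. Therefore
$$
\log(G'/G)\gtrsim(\log d)^{3/2}x^{1/2}\,|\gamma'-\gamma| .
$$

**Step 3: contradiction.** The trajectory crosses $I$ before time $T$, so the steps that start in $I$ have total length at least $1/(2x)$. Summing gives
$$
\log(G_T/G_{t_0})\gtrsim(\log d)^{3/2}x^{-1/2}\gtrsim(\log d)^{5/4}.
$$
But $G_T\le1$ and (C.5) bound the left side by $O(\log d)$. This is a contradiction for $d\ge N\ge N_0$.

Thus $\gamma_t<x/2+A_*\le\sqrt{\log N}$ for all $t$. If $\gamma_t\ge0$, Lemma C.1 gives $G_t\le R_t\lesssim1/x$. If $\gamma_t<0$, then $a_1$ is the smallest context weight, so $P^2\le\mathbb Ea_1^2\le S/N$ and $G_t\le1/N$. In both cases, $\mathcal L_t\ge1-C/\sqrt{\log N}$. ∎

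## Appendix D. Proof of Theorem 4.4

Let $t\to\infty$, and put $\varepsilon=2-\lambda$ and $\zeta=(\log\alpha)^2/\alpha$. By Theorem 4.2(3),
$$
|u-1|+|v-1|=o(\zeta),\qquad \zeta=o(\varepsilon),\qquad \varepsilon^{(N-K+1)k}=\Theta(\psi_t^{\chi_K}).
$$

**Step 1: the generated tokens.** Every generated token has feature block $\mathbf x_q$. Write the positional block after $j$ steps as
$$
c_0^{(j)}\mathbf p_{N+1}+\sum_{i=1}^Nc_i^{(j)}\mathbf p_{\pi(i)},
$$
with $j=0$ denoting the query. All coefficients are nonnegative, and $c_0^{(j)}\ge1$. Since $u,v\le2$ and $j\le N$, these coefficients and the generated labels are uniformly bounded.

At step $j$, subtract $\alpha$ from each logit and divide by $-\alpha$. Call the result the token's *cost*. The cost of neighbor $i$ is $z_i+\lambda c_i^{(j-1)}$. For $0\le l<j$, the token from step $l$ has cost $\lambda\langle c^{(l)},c^{(j-1)}\rangle\ge\lambda$.

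**Step 2: correct selection.** Let $J\le N$. Suppose that $z_J\le\lambda-\zeta$ and that $z_{j+1}-z_j\ge\zeta$ for $j\le\min(J,N-1)$. We claim that, for large $t$, every step $j\le J$ gives neighbor $j$ weight at least $1-\alpha^{-2}$.

Assume this for the earlier steps. Then
$$
c_i^{(j-1)}=v\,\mathbf 1\{i<j\}+O(\alpha^{-2})\quad(i\ge1),\qquad c_0^{(j-1)}=1+O(\alpha^{-2}).
$$
Neighbor $j$ costs $z_j+O(\alpha^{-2})$. Later neighbors cost at least $z_j+\zeta$. Earlier neighbors cost at least $\lambda-o(\zeta)$, and the remaining tokens cost at least $\lambda$. The total weight on all competitors is thus at most $2Ne^{-\alpha\zeta/2}\le\alpha^{-2}$. This proves the claim by induction. Uniformly over such instances,
$$
Y_{J,t}=\sum_{j\le J}y_{\pi(j)}+O(\psi_t). \tag{D.1}
$$
A fixed instance as in part 1 satisfies these conditions for all large $t$. This proves part 1.

**Step 3: the upper bound.** The event $z_K>2-y$ requires $N-K+1$ of the unsorted variables to exceed $2-y$. Its probability is $O(y^{(N-K+1)k})$. By Lemma B.1(2), the conditions of Step 2 with $J=K$ fail with probability
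$$
O\big(\zeta\,\omega(1/\zeta)+(\varepsilon+\zeta)^{(N-K+1)k}\big)=O(\psi_t^{\chi_K}).
$$
Here we used $\zeta\,\omega(1/\zeta)=O(t^{-1/3}\log^3t)$ and $\chi_K<1$. The outputs are bounded, so (D.1) gives the upper bound.

**Step 4: the lower bound.** Fix $K-1$ disjoint closed intervals of positive length in $[1/2,1]$. Consider the event that each contains one of $z_1,\dots,z_{K-1}$ and that $z_K>2-\varepsilon/2$. Its probability is $\Theta(\varepsilon^{(N-K+1)k})$. On this event, Step 2 applies with $J=K-1$.

At step $K$, the original query token costs $\lambda+O(\alpha^{-2})$. Unselected neighbors cost at least $\lambda+\varepsilon/2$. Selected neighbors cost at least $\lambda+1/2-o(1)$, and generated tokens cost at least $2\lambda-o(1)$.

Since $\alpha\varepsilon\to\infty$, attention concentrates on the original query token, whose label is zero. Hence $Y_{K,t}=\sum_{j<K}y_{\pi(j)}+o(1)$, and the squared error is $1-o(1)$ on this event. This proves the matching lower bound. ∎
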